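# A Data-Driven Hamiltonian That Is Optimal to Second Order at Nonrecurrent States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven Hamiltonian (DDH) of Choi, Strong, Sreenath, Cho and Tomlin turns exact velocity samples and a Lipschitz bound into a lower bound on the Hamilton–Jacobi reachability value. We raise this bound and prove a converse. Suppose that the Lipschitz bounds are positive and hold with a margin, and that the data have small fill distance $h$. For Euclidean bounds, suppose also that the recorded inputs are distinct. Then no deterministic causal controller, even one that learns online, can guarantee more than the new bound plus $O(h^2)$ at a nonrecurrent state. A state is nonrecurrent if, for example, its value has a nonzero time derivative or the system has a clock. No convexity or controllability is needed, and the exponent is sharp. For well-separated data and a nonzero time derivative, every method loses order $h$, so our loss is the smallest possible for such controllers up to a factor $1+O(h)$. The original DDH can lose an arbitrarily large constant factor more.

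## I. Introduction

A safe set computed from data is conservative for two reasons. The data leave the dynamics undetermined, and the method may waste some of the information that the data do contain. The first loss calls for more experiments and the second for a better method, so it is useful to tell them apart.

Choi et al. [1] replace the Hamiltonian of Hamilton–Jacobi (HJ) reachability by a data-driven Hamiltonian (DDH). Their main theorem states that the resulting value $\widehat V$ is at most the true value $V$. Its proof treats the model error as an opponent who may change the velocity at any instant. The actual unknown is a single time-invariant Lipschitz function, which a controller can learn as it moves. The theorem leaves open how much is lost by ignoring this.

The DDH has since been extended to noise and disturbances [2], to running costs and unrecorded inputs [3], and to parametric and Gaussian process priors [4], [5]. Convergence of a related optimistic bound under dense data is proved in [6], which also observes that pointwise uncertainty sets admit non-Lipschitz behavior. Whether a pointwise relaxation is exact is raised for guaranteed reachable sets in [7]. We know of no earlier result that compares these bounds with the best guarantee available from the same data at an accuracy finer than the fill distance.

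We give such a comparison by showing that one fixed system, consistent with the data and the given Lipschitz constants, can imitate the opponent. Our contributions are the following, for the priors of Section II-A. The last three use the margin and coverage assumptions of Section III-B.

- We give a bound $V^\sharp\ge\widehat V$ with the same order of evaluation cost. Sample-and-hold controllers guarantee it to any accuracy. When inputs repeat, its error can be smaller than that of $\widehat V$ by any constant factor.
- We prove that no deterministic causal controller guarantees more than $V^\sharp+O(h\delta)$, where $h$ is the fill distance and $\delta$ is a return time. This order is sharp, and it is $O(h^2)$ at nonrecurrent states.
- We show that a loss of order $h$ is unavoidable when the data are well separated and $\partial_tV\neq0$.
- For rounded velocity sets, we show that no valid data-driven lower bound of any kind exceeds $V^\sharp$ by more than $O(h^{3/2})$.

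The envelopes behind $V^\sharp$ are McShane's [8] and are standard in set-membership estimation [9], [10]. The resulting Hamiltonian fits the general template of [3]. What is new is its optimality. Our proof uses extremal aiming with a guide [11], an adversary that fixes a function only as it is explored [12], [13], and a nonoscillation argument for delay equations [14].

*Notations.* We write $\|\cdot\|$ for the Euclidean norm, $B$ for its closed unit ball, $\operatorname{co}$ for the convex hull, and $c^+=\max\{c,0\}$. Sums of sets are Minkowski sums. The sign function acts on each coordinate, with $\operatorname{sign}0=0$.

## II. Problem Formulation & Background

### A. Problem Formulation

Consider
$$\dot{\mathbf x}(s)=f(\mathbf x(s),\mathbf u(s)),\qquad s\in[0,t],\qquad \mathbf x(0)=x\in\mathbb R^n, \tag{1}$$
where $t>0$, $f$ is continuous, and $\mathbf u$ is measurable with values in a compact set $U$. Let $F(y)=f(y,U)$. We are given data $\{(x^i,u^i,v^i)\}_{i=1}^N$ with $v^i=f(x^i,u^i)$, and the prior
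$$f(y,u)-f(y',u)\in M(y-y')W,\qquad M(z)=\operatorname{diag}(d_1(z),\dots,d_n(z)). \tag{2}$$
The $d_j$ are norms, with $\underline L\|z\|\le d_j(z)\le L\|z\|$ and $\underline L>0$. Two cases cover the four Lipschitz conditions of [1] with positive constants.

- *Box prior:* $W=[-1,1]^n$.
- *Ball prior:* $W=B$ and $d_1=\dots=d_n=d$. In this case we assume throughout that the inputs $u^i$ are pairwise distinct.

Let $\mathcal F$ be the set of continuous vector fields that satisfy (2) and interpolate the data.

For $L_J$-Lipschitz constraint and target functions $g$ and $l$, the *Avoid* and *ReachAvoid* payoffs are, respectively,
$$J(\mathbf x)=\min_{s\le t}g(\mathbf x(s)),\qquad J(\mathbf x)=\max_{s\le t}\min\Big\{l(\mathbf x(s)),\ \min_{\tau\le s}g(\mathbf x(\tau))\Big\}.$$
Both are $L_J$-Lipschitz in the supremum norm. Our statements apply to both unless one is named. The value of $f'\in\mathcal F$ is $V_{f'}(x,t)=\sup_{\mathbf u}J$, and $V=V_f$.

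We next define what a controller can guarantee. Let $\pi$ assign an input signal to each $f'\in\mathcal F$, and let $\mathbf x^{\pi,f'}$ be the resulting trajectory. For $\rho\in[0,\infty]$, call $\pi$ a *$\rho$-policy* if the following holds for all $s$. Whenever $f'$ and $f''$ agree, for all inputs, at every state within distance $\rho$ of $\mathbf x^{\pi,f'}([0,s])$, we have $\pi(f')=\pi(f'')$ a.e. on $[0,s]$. Set
$$V_\rho(x,t)=\sup_{\rho\text{-policies }\pi}\ \inf_{f'\in\mathcal F}J(\mathbf x^{\pi,f'}).$$

Every deterministic causal controller with a well-posed closed loop is a $0$-policy, whatever probing or learning it performs. A $\rho$-policy may also read the exact dynamics within distance $\rho$ of its path. Finally, $V_\infty=\inf_{f'\in\mathcal F}V_{f'}$ is the largest lower bound on $V$ that the data and the prior imply.

### B. Hamilton–Jacobi Reachability

With $H(y,p)=\max_{u\in U}p^\top f(y,u)$, the two values are the viscosity solutions of
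$$0=\min\{g-V,\,-\partial_tV+H(x,D_xV)\},$$
$$0=\min\big\{g-V,\,\max\{l-V,\,-\partial_tV+H(x,D_xV)\}\big\}, \tag{3}$$
with initial data $g$ and $\min\{g,l\}$, respectively.

A *game* will mean dynamics $\dot y=m(y,u)+r(y,u)w$. A leader chooses $u$ in a compact set to maximize $J$, and a follower chooses $w\in W$ to minimize it. The maps $m$ and $r$ are continuous and uniformly Lipschitz in $y$. The matrix $r$ is diagonal and nonnegative, and it is scalar for a ball prior.

Let $w(p)=-\operatorname{sign}p$ for a box and $w(p)=-p/\|p\|$ for a ball, with $w(0)=0$. This choice minimizes $p^\top rw$ for every $u$. Hence the max–min and min–max Hamiltonians both equal $\max_up^\top(m+rw(p))$.

We use the following known fact [15], [16]. For bounded dynamics of this kind, the game has the same value whichever player uses nonanticipative strategies, and this value is the unique viscosity solution of (3) with the game's Hamiltonian. As usual, we obtain boundedness by a cutoff outside a ball that the trajectories under consideration never leave.

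The DDH of [1] is
$$\widehat H(y,p)=\max_i\ \min\{p^\top v: v\in v^i+M(y-x^i)W\},$$
and $\widehat V$ is the value of the corresponding game.

## III. Envelope Hamiltonian

### A. Concept

Samples that share an input constrain the same function of the state, so their uncertainty sets can be intersected. For $\omega\in U_{\mathcal D}:=\{u^1,\dots,u^N\}$, define
$$E_\omega(y)=\bigcap_{i:\,u^i=\omega}\big(v^i+M(y-x^i)W\big),\qquad H^\sharp(y,p)=\max_{\omega\in U_{\mathcal D}}\ \min_{v\in E_\omega(y)}p^\top v. \tag{4}$$
For a box prior, $E_\omega(y)$ is a box whose $j$-th side has the endpoints
$$\max_{i:\,u^i=\omega}\big(v^i_j-d_j(y-x^i)\big),\qquad \min_{i:\,u^i=\omega}\big(v^i_j+d_j(y-x^i)\big).$$
Both endpoints are $1$-Lipschitz for $d_j$. Like $\widehat H$, the function $H^\sharp$ is evaluated in one pass through the data.

For either prior we can write $E_\omega=m_\omega+r_\omega W$. This defines the *envelope game*, whose value we denote by $V^\sharp$. If no input repeats, then $V^\sharp=\widehat V$, and our optimality results apply to the original DDH.

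**Proposition 1.** $\widehat H\le H^\sharp=\min_{f'\in\mathcal F}H_{f'}\le H$ pointwise, where $H_{f'}$ is the Hamiltonian of $f'$.

*Proof.* Intersecting sets raises the minimum, so $\widehat H\le H^\sharp$. Every $f'\in\mathcal F$ has $f'(y,\omega)\in E_\omega(y)$, so $H^\sharp\le H_{f'}$. Take a continuous partition of unity $(\nu_\omega)$ on $U$ with $\nu_\omega(\omega)=1$. For a given $p$, the field $\sum_\omega\nu_\omega(u)\big(m_\omega(y)+r_\omega(y)w(p)\big)$ lies in $\mathcal F$ and attains equality. ∎

The minimizing system depends on $p$, so Proposition 1 gives no converse for the value functions.

### B. Margin, Coverage & Return Time

Fix $(x,t)$.

**Assumption 1 (Margin).** The true $f$ satisfies (2) with $\lambda M$ in place of $M$, for some $\lambda\in[0,1)$.

**Assumption 2 (Coverage).** There are $r_0>0$ and a compact set $X$ whose interior contains every solution of $\dot y\in\operatorname{co}F(y)+r_0B$, $y(0)=x$, on $[0,t]$. For each $(y,u)\in X\times U$, some sample satisfies $\|y-x^i\|\le h$ and $\|f(y,u)-v^i\|\le h$.

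Assumption 1 holds whenever valid Lipschitz constants have been inflated by a safety factor. With $D_\omega(y)=\min\{\|y-x^i\|:u^i=\omega\}$, it gives
$$f(y,\omega)+(1-\lambda)\underline L\,D_\omega(y)W\ \subseteq\ E_\omega(y)\ \subseteq\ f(y,\omega)+2L\,D_\omega(y)W. \tag{5}$$
Indeed, every set intersected in (4) contains the left side, and the set of the nearest sample lies in the right side.

Call a trajectory $\xi$ of (1) *$\epsilon$-critical on $[0,s']$* if
$$|V(\xi(\tau),t-\tau)-V(x,t)|\le\epsilon\qquad\text{for all }\tau\le s'.$$
The *return time* $\delta(\epsilon)$ is the supremum of $s'-s$ over $0\le s\le s'\le t$ and over trajectories that are $\epsilon$-critical on $[0,s']$ and satisfy $\|\xi(s')-\xi(s)\|\le\epsilon$. For $\epsilon>0$ it is nondecreasing and lies in $(0,t]$.

We call $(x,t)$ *nonrecurrent* if $\delta(\epsilon)\le K\epsilon$ for some $K$ and all $\epsilon>0$. This property does not involve the data.

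**Proposition 2.** Each of the following conditions makes $(x,t)$ nonrecurrent.

1. The derivative $\partial_tV(x,t)$ exists and is nonzero.
2. The problem is *Avoid*, and $V(x,t')<V(x,t)$ for some $t'>t$.
3. For some $\epsilon_0>0$, a Lipschitz function $\varphi$ of the state increases at rate at least $1$ along all $\epsilon_0$-critical arcs. A clock or a downrange coordinate is an example.

*Proof.* Take $\xi,s,s'$ as in the definition, with $\Delta=s'-s>0$, and write $V=V(x,t)$. Values never exceed $g$, so $g(\xi)\ge V-\epsilon$ on $[0,s']$.

1) Here and in Section IV-A, the upper sign refers to *Avoid* and the lower sign to *ReachAvoid*. The value is monotone in the horizon, so there is $\gamma>0$ with
$$V(x,t\pm\tau)\le V-\gamma\tau\qquad(0\le\tau\le t). \tag{6}$$
Let $\Lambda$ be a Lipschitz constant of $V(\cdot,\tau)$ for all $\tau\le t$. Concatenating inputs gives, respectively,
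$$V(x,t+\Delta)\ge\min\{V-\epsilon,\,V(\xi(s'),t-s)\},$$
$$V(x,t-\Delta)\ge\min\{V-\epsilon,\,V(\xi(s),t-s')\}.$$
Exchanging $\xi(s)$ and $\xi(s')$ shows that each right side is at least $V-(1+\Lambda)\epsilon$. Thus $\Delta\le(1+\Lambda)\epsilon/\gamma$. This argument used only the lower bound in the definition of criticality.

2) Continue $\xi$ after $s'$ by repeating its input on $[s,s']$ periodically. By Grönwall's inequality, $\|\xi(\tau+\Delta)-\xi(\tau)\|\le\epsilon\exp(\sqrt nLt')$ for $s\le\tau\le t'$. Any time up to $t'$ is brought back into $[0,s']$ by at most $t'/\Delta$ such steps. Hence
$$V-V(x,t')\le\big(1+L_J\exp(\sqrt nLt')\big)\,t'\epsilon/\Delta,$$
which bounds $\Delta/\epsilon$.

3) If $\epsilon\le\epsilon_0$, then $\Delta\le\varphi(\xi(s'))-\varphi(\xi(s))\le\operatorname{Lip}(\varphi)\,\epsilon$. Otherwise $\Delta\le t\epsilon/\epsilon_0$. ∎

### C. Data-driven Value Functions & Safe Sets

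We can now state the main result. All values are evaluated at $(x,t)$.

**Theorem 1.** (a) For the priors of Section II-A and every $\rho\in[0,\infty]$,
$$\widehat V\le V^\sharp\le V_0\le V_\rho\le V_\infty\le V.$$

(b) Let Assumptions 1 and 2 hold. There is a constant $C$, depending only on $n,t,\lambda,\underline L,L,L_J$, such that if $Ch\le r_0$, then $V\le V^\sharp+Ch$ and
$$V_\rho\le V^\sharp+Ch\,\delta\big(C(h+\rho)\big)\qquad\text{for all }\rho<\infty. \tag{7}$$
In particular, if $(x,t)$ is nonrecurrent, then
$$V^\sharp\le V_\rho\le V^\sharp+C^2K\,h(h+\rho).$$

*Proof.* Part (a) and the first-order bound follow from a comparison of games. For (7), we build a family of systems in $\mathcal F$ with one free coefficient at each node of a grid whose spacing is of order $h$. Against a given policy, we fix each coefficient just before the policy can sense it. We choose the coefficients so that the state tracks a guide driven by a nearly optimal follower. The corrections have size $O(h)$ and act with delay at most $\delta$, and we show that the tracking error stays $O(h\delta)$. Appendix A gives the details. ∎

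**Corollary 1.** The zero-superlevel sets of $\widehat V,V^\sharp,V_\rho,V$ satisfy $\widehat S(t)\subseteq S^\sharp(t)\subseteq S_\rho(t)\subseteq S(t)$. If $V^\sharp(x,t)>0$, one controller achieves $J>0$ on every consistent system. If the hypotheses of Theorem 1(b) hold, $(x,t)$ is nonrecurrent, and $V^\sharp(x,t)<-C^2Kh^2$, then every $0$-policy has $J<0$ on some consistent system.

*Proof.* Apply Theorem 1 and the definition of $V_0$. ∎

### D. Running Example: Planar Drift

In all examples, $n=2$, $x=0$, and the prior is the box prior with $d_1=d_2=\|\cdot\|$. The samples lie on a grid covering a large square $X$, and $h$ is small.

Take a single input, $f(y)=(1+\lambda y_1,\,1-\lambda y_1)$, and the *Avoid* problem with $g=-y_1-y_2$ and $t=1$. Then $V=-2$. Sample on $h\mathbb Z\times h^2\mathbb Z$. We claim that
$$V-\widehat V\ge\tfrac12h-O(h^2),\qquad V-V^\sharp\le\tfrac12(1-\lambda^2)h+O(h^2). \tag{8}$$

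We first record an averaging estimate. Let $\phi=O(h)$ be continuous and $h$-periodic with mean $\bar\phi$, and let $\dot y_1=1+\lambda y_1+\eta$ with $\int_0^1|\eta|=O(h)$. The primitive of $(\phi-\bar\phi)/(1+\lambda y_1)$ is $O(h^2)$. Differentiating it along the path gives $\int_0^1\phi(y_1)\,ds=\bar\phi+O(h^2)$.

In the DDH game, let the follower play $(1,1)$, so that $\dot y_1+\dot y_2=2+2\|y-x^i\|$. If $\int\|y-x^i\|\ge h$, the loss is at least $2h$. Otherwise the averaging estimate applies to $\operatorname{dist}(y_1,h\mathbb Z)\le\|y-x^i\|$, whose mean is $h/4$. This proves the first bound.

In the envelope game, $\dot y_1+\dot y_2\le2+\phi(y_1)+O(h^2)$, where on $[0,h]$
$$\phi(z)=\min\{(1-\lambda)z,(1+\lambda)(h-z)\}+\min\{(1+\lambda)z,(1-\lambda)(h-z)\}.$$
The mean of $\phi$ is $(1-\lambda^2)h/2$, which proves the second bound.

Thus (7) is false with $\widehat V$ in place of $V^\sharp$, and the ratio of the two losses is unbounded as $\lambda\to1$.

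## IV. Limits of Data-driven Certification

### A. The Unavoidable Loss

The next result shows that the gap in Theorem 1 is of lower order than the loss caused by the data.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\partial_tV(x,t)$ exist and be nonzero. Suppose that distinct sampled states are at least $\chi h$ apart, for a fixed $\chi>0$. Then, for small $h$, we have $V-V_\infty\ge ch$ with $c>0$ independent of the data. Consequently, for finite $\rho$,
$$1\le\frac{V-V^\sharp}{V-V_\rho}\le1+O(h+\rho).$$

*Proof.* We change the speed of the system between the samples. Let $\bar v=1+\max_{X\times U}\|f\|$ and $\epsilon=\epsilon_1h\le1$, where $\epsilon_1\le\chi/4$ is fixed below. Put
$$b(y)=\min\{\epsilon,\ \operatorname{dist}(y,\{x^i\}_i\cup X^c)\}.$$
The field $bf$ is $(\bar v+\sqrt nL)$-Lipschitz in the state. By Assumption 1, $f'=(1\pm\alpha b)f$ lies in $\mathcal F$ for a small fixed $\alpha\in(0,\frac12]$.

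Any trajectory of $f'$ on $[0,t]$ is a reparametrized trajectory $\xi$ of $f$ on some $[0,t']$, and it has the same payoff $J$. From $t=\int_0^{t'}(1\pm\alpha b(\xi))^{-1}$ we get $t'\in[t/2,3t/2]$ and
$$\pm(t'-t)\ge\frac\alpha2\int_0^{t/2}b(\xi).$$

Suppose that $J\ge V-\epsilon$. For *ReachAvoid*, (6) shows that the maximum defining $J$ is attained no earlier than $t-\epsilon/\gamma\ge t/2$. In both problems, therefore, $V(\xi(\tau),t-\tau)\ge V-\epsilon$ on $[0,t/2]$.

By the proof of Proposition 2, during $[0,t/2]$ the path spends at most $2K\epsilon$ in each ball $x^i+\epsilon B$, where $K=(1+\Lambda)/\gamma$. By separation, it meets at most $1+\bar vt/(\chi h)$ such balls. For a small fixed $\epsilon_1$, the total time in them is at most $t/4$. By compactness, the path also keeps a fixed positive distance from $X^c$. Hence $\int_0^{t/2}b(\xi)\ge\epsilon t/4$, and (6) gives
$$J\le V(x,t')\le V-\gamma\alpha t\epsilon/8.$$
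We conclude that $V_\infty\le V_{f'}\le V-\min\{1,\gamma\alpha t/8\}\,\epsilon$. The ratio bound follows from Theorem 1 and Proposition 2. ∎

### B. Rounded Velocity Sets

Under a geometric condition, we need neither nonrecurrence nor a limit on sensing.

**Theorem 3.** Let the hypotheses of Theorem 1(b) hold. Suppose that $\operatorname{co}F(y)=Q(y)+r_1B$ for all $y\in X$, with $Q(y)$ compact and convex and $r_1>0$. Then some $f^\dagger\in\mathcal F$, independent of $g$ and $l$, satisfies
$$V^\sharp\le V_\infty\le V_{f^\dagger}\le V^\sharp+C'h^k.$$
Here $k=2$ for a ball prior, $k=3/2$ for a box prior, and $C'$ depends only on $r_1$ and the parameters that determine $C$.

The proof is in Appendix B.

### C. Sharpness

*The order $h\delta$ is attained.* Take a single input and $f\equiv(\nu,0)$, with $4h\le\nu\le1$. Sample on $h\mathbb Z\times(h\mathbb Z+h/2)$. Consider *ReachAvoid* with $t=1$, $g\equiv1$ and
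$$l(y)=|y_2-T(y_1)|,\qquad T(z)=\frac h{4\nu}\Big(\frac h8-\Big|z-\frac h8\Big|\Big)^+.$$
Here $L_J\le2$ and $\delta(\epsilon)\le\epsilon/\nu$. The graph of $T$ stays at least $h/4$ away from the samples, so the follower can trace it with $\dot y_1=\nu$. Hence $V^\sharp=0$.

Every $f'\in\mathcal F$ has $f_1'\ge3\nu/4$ and $|f_2'|\le\nu/4$ on $X$. The slope $f_2'/f_1'$ is therefore bounded by $1/3$ and is $16/(9\nu)$-Lipschitz. So the orbit of $f'$ is the graph of a function whose derivative is $(2/\nu)$-Lipschitz. Its second difference at $0,h/8,h/4$ has magnitude at most $h^2/(32\nu)$, while that of $T$ has magnitude $h^2/(16\nu)$. Thus
$$V_0-V^\sharp\ge\frac{h^2}{128\,\nu}.$$
This matches (7) over the whole range of $\nu$. Taking $\nu=1$ shows that the exponent $2$ cannot be improved. Taking $\nu=4h$ shows that the gap can be of order $h$ when the return time is not small.

*Sensing matters.* Take $U=\{-1,1\}$ and $f(y,u)=\big(1,\frac u2(1-y_1)^+\big)$. Sample both inputs on $h\mathbb Z^2$, with $1/h\in\mathbb N$. Consider *Avoid* with $g=|y_1-3|-|y_2|$ and $t=4$.

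By (5), the follower can keep $\dot y_1=1$ and, during $[1,3]$, push $y_2$ away from zero at rate $\frac12\operatorname{dist}(y_1,h\mathbb Z)$. Hence $V^\sharp\le-h/4$.

For a known $f'\in\mathcal F$, however, the intermediate value theorem gives an input with one switch whose orbit passes through $(3,0)$. The slope of this orbit has magnitude below $1$, so $g\ge0$ along it, and $V_\infty\ge0$. Thus $V_\infty-V^\sharp$ can be of order $h$ even with a clock, and Theorem 3 fails without rounding. By Theorem 1, policies with $\rho=o(1)$ recover only a vanishing fraction of this difference.

## V. Conclusion & Future Work

Under margin and coverage assumptions, the envelope Hamiltonian computes the best guarantee of a deterministic causal controller to second order at nonrecurrent states. At such states, a first-order gain requires more data or a stronger prior.

Several cases remain outside our results. We do not treat ball priors with repeated inputs, sensitivity matrices with zero entries, noisy samples, or randomized controllers. When a critical trajectory can rest at an equilibrium, (7) may give only first order. A sharper certificate for that case would need to use the time invariance of the dynamics.

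## Appendix A: Proof of Theorem 1

Constants $C$ may change from line to line and depend only on the parameters listed in Theorem 1.

### 1) Comparison of games

**Lemma 1.** Consider two games with Hamiltonians $H^{(1)},H^{(2)}$ and values $V^{(1)},V^{(2)}$. Suppose that $H^{(1)}\le H^{(2)}+\eta\|p\|$, with $\eta\ge0$, on a set of states containing all trajectories of the first game from $x$. Suppose also that $H^{(2)}(\cdot,p)$ is $\Lambda\|p\|$-Lipschitz. Then
$$V^{(1)}(x,t)\le V^{(2)}(x,t)+L_J\,\eta\,t\exp(\Lambda t).$$

*Proof.* Run both games from $x$, and let $p=y^{(1)}-y^{(2)}$. Take a partition of $[0,t]$ with mesh $\Delta$. On the interval starting at $s_k$, the first follower holds $w(p(s_k))$, and the second leader holds a maximizer in $H^{(2)}(y^{(2)}(s_k),p(s_k))$. Whatever the other two players do,
$$p^\top\dot p\le H^{(1)}(y^{(1)},p)-H^{(2)}(y^{(2)},p)+O(\Delta)\le\eta\|p\|+\Lambda\|p\|^2+O(\Delta).$$
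Grönwall's inequality for $(\|p\|^2+\Delta)^{1/2}$ gives $\|p\|\le\eta t\exp(\Lambda t)+O(\sqrt\Delta)$.

Let the second follower use a nearly optimal nonanticipative strategy. The coupling then defines a nonanticipative strategy for the first follower, and the payoffs differ by at most $L_J\max\|p\|$. Let $\Delta\to0$. ∎

Lemma 1 and Proposition 1 give $\widehat V\le V^\sharp$.

To prove $V^\sharp\le V_0$, let the controller simulate the envelope game as the first game, with a nearly optimal nonanticipative strategy for its leader. Let the plant $f'$ take the place of the second game, with the held input chosen to attain $H^\sharp$. Since $f'(y,\omega)\in E_\omega(y)$, the same estimate holds with $\eta=0$, uniformly over $f'\in\mathcal F$. This controller uses only sampled states, so it is a $0$-policy. The other inequalities in (a) follow from the definitions.

From now on, Assumptions 1 and 2 hold. Put $h_1=(1+L)h$. By coverage,
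$$\text{for each }(y,u)\in X\times U,\text{ the set }f(y,u)+h_1W\text{ contains some }E_{\omega}(y). \tag{9}$$
Hence $H\le H^\sharp+\sqrt n\,h_1\|p\|$ on $X$. The true system is a game with $r=0$, so Lemma 1 gives $V\le V^\sharp+C_0h$ for a constant $C_0$.

### 2) A family of consistent systems

Define three quantities of order $h$:
$$\kappa=\frac{2Lh_1}{(1-\lambda)\underline L},\qquad \sigma=\frac{2\sqrt n\,\kappa}{(1-\lambda)\underline L},\qquad R=\sqrt n\,\sigma+\frac\kappa{\underline L}.$$
Given coefficients $a_z\in W$ at the nodes $z\in\sigma\mathbb Z^n$, let $\phi_a$ be their multilinear interpolant. Each $\phi_a(y)$ is a convex combination of those $a_z$ with $\|y-z\|<\sqrt n\sigma$, and
$$\phi_a(y)-\phi_a(y')\in(2\sqrt n/\sigma)\|y-y'\|W.$$
By Assumption 1 and the choice of $\sigma$, the field $f+\kappa\phi_a$ satisfies (2). We now modify it to match the data.

For a *box prior*, let $\Phi^a_\omega(y)$ be the coordinatewise projection of $f(y,\omega)+\kappa\phi_a(y)$ onto $E_\omega(y)$, and set
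$$\widetilde E_\omega(y)=E_\omega(y)\cap\big(f(y,\omega)+\kappa W\big).$$

For a *ball prior* and $\omega=u^i$, put $Py=x^i+\big(1-\kappa/d(y-x^i)\big)^+(y-x^i)$, with $Px^i=x^i$. With $\tilde r_\omega(y)=\min\{d(y-x^i),\kappa\}$, set
$$\Phi^a_\omega(y)=f(Py,\omega)+\tilde r_\omega(y)\,\phi_a(Py),\qquad \widetilde E_\omega(y)=f(Py,\omega)+\tilde r_\omega(y)W.$$

**Lemma 2.**

1. The map $\Phi^a_\omega$ satisfies (2) and interpolates the samples with input $\omega$. Its value at $y$ depends only on those $a_z$ with $\|y-z\|<R$.
2. We have $\Phi_\omega^a(y)\in\widetilde E_\omega(y)\subseteq f(y,\omega)+2\kappa W$. Moreover, $\widetilde E_\omega=\tilde m_\omega+\tilde r_\omega W$, where $\tilde m_\omega$ and $\tilde r_\omega$ are $C$-Lipschitz and the entries of $\tilde r_\omega$ are at most $\kappa$.
3. For $y\in X$, the set $\widetilde E_\omega(y)$ contains some $E_{\omega'}(y)$.

*Proof. Box prior.* Each coordinate of $\Phi_\omega^a$ is the median of three functions that are $1$-Lipschitz for $d_j$, and $E_\omega(x^i)=\{v^i\}$ when $u^i=\omega$. This gives 1). Part 2) follows from $f(y,\omega)\in E_\omega(y)$ and the endpoint formulas.

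For 3), use (5). If $2LD_\omega(y)\le\kappa$, then $\widetilde E_\omega(y)=E_\omega(y)$. Otherwise $\widetilde E_\omega(y)\supseteq f(y,\omega)+h_1W$, and (9) applies.

*Ball prior.* Translate so that $x^i=0$. Where $d(y)\le\kappa$, we have $\Phi_\omega^a(y)=v^i+d(y)\phi_a(0)$, which satisfies (2). Where $d(y)\ge\kappa$, we have $\Phi^a_\omega=(f(\cdot,\omega)+\kappa\phi_a)\circ P$. For $d(y)\ge d(y')\ge\kappa$,
$$Py-Py'=\Big(1-\frac\kappa{d(y)}\Big)(y-y')+\kappa\Big(\frac1{d(y')}-\frac1{d(y)}\Big)y',$$
so $d(Py-Py')\le d(y-y')$. Thus (2) holds in both regions. It holds globally because a segment between the regions can be split at their common boundary. Since $d(Py-y)\le\kappa$, parts 1) and 2) follow.

For 3), if $d(y)\le\kappa$, then $\widetilde E_\omega(y)=E_\omega(y)$. Otherwise $\widetilde E_\omega(y)\supseteq f(y,\omega)+(1-\lambda)\kappa W$, and (9) applies. ∎

Choose continuous functions $\mu_\omega:U\to[0,1]$ with disjoint supports and $\mu_\omega(\omega)=1$. Make the supports so small that $f(y,\omega)-f(y,u)\in\kappa W$ for $y\in X$ and $u\in\operatorname{supp}\mu_\omega$. With $\bar\mu=1-\sum_\omega\mu_\omega$, define
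$$f_a(y,u)=\bar\mu(u)\big(f(y,u)+\kappa\phi_a(y)\big)+\sum_\omega\mu_\omega(u)\,\Phi^a_\omega(y),$$
$$\tilde f(y,u,w)=\bar\mu(u)\big(f(y,u)+\kappa w\big)+\sum_\omega\mu_\omega(u)\big(\tilde m_\omega(y)+\tilde r_\omega(y)w\big).$$
By Lemma 2 and the convexity of condition (2), every $f_a$ lies in $\mathcal F$. We call $\tilde f$ the *guide game*.

On $X$, both fields lie in $f(y,u)+3\kappa W$. Assume $3\sqrt n\kappa\le r_0$. A first-exit argument shows that their trajectories from $x$ stay in $X$. By Grönwall's inequality, these trajectories stay within $C_1h$ of the true trajectory with the same input, for a constant $C_1$.

By Lemma 2 and (9), the Hamiltonian of the guide game is at most $H^\sharp$ on $X$. By Lemma 1, its value is at most $V^\sharp$. Put
$$\epsilon=2R+\rho+\big(C_0+(2+L_J)C_1+t+1\big)h,\qquad \delta=\delta(\epsilon)>0.$$
Fix a nonanticipative follower strategy $\beta$ whose guide trajectory $\mathbf y$ satisfies
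$$J(\mathbf y)\le V^\sharp+h\delta\qquad\text{for every input.} \tag{10}$$

### 3) Choosing the system against a policy

Fix a $\rho$-policy $\pi$. For given coefficients $a$, let $\mathbf u=\pi(f_a)$ and $\mathbf w=\beta[\mathbf u]$. Let $\mathbf x$, $\mathbf y$ and $\xi$ be the corresponding trajectories of $f_a$, the guide and $f$. Define the accumulated mismatch
$$\mathbf e(s)=\int_0^s\big(\tilde f(\mathbf x,\mathbf u,\mathbf w)-f_a(\mathbf x,\mathbf u)\big)\,d\tau.$$
Let $s_z$ be the first time at which $\|\mathbf x(s)-z\|\le R+\rho$, if there is one.

**Lemma 3.** There are coefficients $a$ such that, whenever $s_z$ is defined,

- $a_z=\operatorname{sign}\mathbf e(s_z)$ for a box prior;
- $a_z$ is the projection of $\mathbf e(s_z)/(4\kappa\delta)$ onto $B$ for a ball prior.

*Proof.* Start with $a\equiv0$, and declare the nodes with $s_z=0$ fixed. They obey the rule because $\mathbf e(0)=0$.

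Given the current coefficients, let $\tau$ be the least $s_z$ among the nodes not yet fixed. Fix all nodes with $s_z=\tau$ according to the rule. This changes $f_a$ only at distance less than $R$ from these nodes, and hence only at distance greater than $\rho$ from $\mathbf x([0,\tau])$.

By the definition of a policy, $\mathbf u$ is unchanged on $[0,\tau]$. So are $\mathbf x$, $\mathbf w$ and $\mathbf e$, and therefore all fixed nodes still obey the rule. Only finitely many nodes lie within $R+\rho$ of $X$, so the procedure ends. ∎

Use these coefficients from now on. Let $s^*$ be the largest time in $[0,t]$ such that $\xi$ is $\epsilon$-critical on $[0,s^*]$.

**Lemma 4.** On $[0,s^*]$ we have $\mathbf e\in4\kappa\delta W$ and $\|\mathbf x-\mathbf y\|\le Ch\delta$.

*Proof.* Call a node $z$ *active* at time $s$ if $\|\mathbf x(s)-z\|<R$. An active node has $s_z\le s$ and
$$\|\xi(s)-\xi(s_z)\|\le2R+\rho+2C_1h\le\epsilon.$$
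For $s\le s^*$, the definition of the return time then gives
$$s-\delta\le s_z\le s. \tag{11}$$

*Box prior.* Lemma 2 gives $|\dot{\mathbf e}_j|\le2\kappa$. Suppose that $\mathbf e_j(s)>2\kappa\delta$. By (11), every active node has $\mathbf e_j(s_z)>0$, so the $j$-th coordinate of $\phi_a(\mathbf x(s))$ is $1$. The $j$-th coordinate of each $\Phi^a_\omega(\mathbf x(s))$ is then the upper endpoint of the $j$-th side of $\widetilde E_\omega(\mathbf x(s))$. Hence $\dot{\mathbf e}_j\le0$ at almost every such time. The negative case is symmetric, so $|\mathbf e_j|\le2\kappa\delta$.

*Ball prior.* Here
$$\dot{\mathbf e}(s)=\sum_{z\text{ active}}\theta_z(s)\big(\mathbf w(s)-a_z\big),\qquad\theta_z\ge0,\quad\sum_z\theta_z\le\kappa.$$
Suppose that $\|\mathbf e\|$ first reaches $4\kappa\delta$ at a time $s_1\le s^*$. Put
$$q=\frac{\mathbf e(s_1)}{4\kappa\delta},\qquad\eta=1-\frac{q^\top\mathbf e}{4\kappa\delta},\qquad\bar\eta(s)=\max_{[(s-\delta)^+,\,s]}\eta.$$
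Then $\eta(0)=1$, $\eta>0$ on $[0,s_1)$, and $\eta(s_1)=0$.

Up to time $s_1$ the projection in Lemma 3 has no effect, so $q^\top(\mathbf w-a_z)\le\eta(s_z)$. By (11), $\dot\eta\ge-\bar\eta/(4\delta)$ a.e. on $[0,s_1]$.

The continuous function $\bar\eta-2\eta$ is negative at $0$ and positive at $s_1$. Let $s_2<s_1$ be its first zero. On $[0,s_2]$ we have $\dot\eta\ge-\eta/(2\delta)$, and therefore
$$\bar\eta(s_2)\le\exp(1/2)\,\eta(s_2)<2\eta(s_2).$$
This contradicts the choice of $s_2$.

For both priors, $\|\mathbf y(s)-\mathbf x(s)\|\le\|\mathbf e(s)\|+C\int_0^s\|\mathbf y-\mathbf x\|$. Grönwall's inequality completes the proof. ∎

### 4) Comparing the payoffs

We show that $J(\mathbf x)\le V^\sharp+Ch\delta$. If $s^*=t$, this follows from Lemma 4 and (10).

Otherwise, split the payoff at $s^*$:
$$J=\max\{J^-,\ \min\{G,J^+\}\}.$$
Here $G$ is the minimum of $g$ on $[0,s^*]$, and $J^+$ is the payoff on $[s^*,t]$. The term $J^-$ is the payoff on $[0,s^*]$ for *ReachAvoid* and is $-\infty$ for *Avoid*.

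Lemma 4 and (10) give $J^-(\mathbf x)\le V^\sharp+Ch\delta$. It remains to bound $G(\mathbf x)$ or $J^+(\mathbf x)$. By continuity, $V(\xi(s^*),t-s^*)$ equals $V-\epsilon$ or $V+\epsilon$.

In the first case,
$$J^+(\mathbf x)\le V-\epsilon+L_JC_1h\le V-C_0h\le V^\sharp.$$

In the second case, change the input after $s^*$ so that the true trajectory has $J^+>V+\epsilon-h$. The guide $\mathbf y'$ for this input agrees with $\mathbf y$ up to $s^*$, and
$$J^+(\mathbf y')>V+\epsilon-h-L_JC_1h\ge V+th\ge V^\sharp+h\delta.$$
Applying (10) to $\mathbf y'$ forces $G(\mathbf y)=G(\mathbf y')\le V^\sharp+h\delta$. Lemma 4 then gives $G(\mathbf x)\le V^\sharp+Ch\delta$.

Thus every $\rho$-policy has payoff at most $V^\sharp+Ch\,\delta(\epsilon)$ on some member of $\mathcal F$. Since $\epsilon\le C(h+\rho)$, this proves (7). ∎

## Appendix B: Proof of Theorem 3

Constants may now also depend on $r_1$. For a unit vector $p$, let
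$$\Theta_\omega(y,p)=H(y,p)-p^\top f(y,\omega)\ge0.$$
This function is $C$-Lipschitz in $y$. For $y\in X$, the function $H(y,\cdot)-r_1\|\cdot\|$ is the support function of $Q(y)$, so it is subadditive. For unit vectors $p$ and $q$, it follows that
$$\Theta_\omega(y,p)+\Theta_\omega(y,q)\ge H(y,p)+H(y,q)-H(y,p+q)\ge r_1(2-\|p+q\|)\ge\tfrac{r_1}4\|p-q\|^2. \tag{12}$$

For each node $z$ and recorded input $\omega$, let $q_{z,\omega}$ minimize $\Theta_\omega(z,\cdot)$ on the unit sphere. Let $\Phi_\omega$ be the map of Lemma 2 with coefficients $a_z=w(q_{z,\omega})$. With $\nu_\omega$ as in Proposition 1, set
$$f^\dagger(y,u)=\sum_\omega\nu_\omega(u)\,\Phi_\omega(y).$$
Then $f^\dagger\in\mathcal F$. Its velocities lie in $\operatorname{co}F(y)+2\kappa W$, so its trajectories from $x$ stay in $X$. By Lemma 1, it suffices to show that $p^\top\Phi_\omega(y)\le H^\sharp(y,p)+Ch^k$ for all $\omega$, all $y\in X$ and all unit $p$.

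If $\Theta_\omega(y,p)\ge\sqrt n(2\kappa+h_1)$, then Lemma 2 and (9) give
$$p^\top\Phi_\omega(y)\le H(y,p)-\sqrt n\,h_1\le H^\sharp(y,p).$$

Otherwise, every node with $\|z-y\|<R$ satisfies
$$\Theta_\omega(y,q_{z,\omega})\le\Theta_\omega(y,p)+CR\le Ch,$$
and (12) gives $\|p-q_{z,\omega}\|\le C_2\sqrt h$ for a constant $C_2$. We compare $p^\top\Phi_\omega(y)$ with the minimum of $p^\top v$ over $\widetilde E_\omega(y)$. By Lemma 2, this minimum is at most $H^\sharp(y,p)$.

For a ball prior, the excess is at most $\kappa\max_z(1-p^\top q_{z,\omega})\le\kappa C_2^2h/2\le Ch^2$.

For a box prior, consider a coordinate with $|p_j|>C_2\sqrt h$. All the relevant $q_{z,\omega}$ have the sign of $p_j$ in that coordinate. So $\Phi_\omega(y)$ takes the minimizing endpoint there and contributes no excess. Each remaining coordinate contributes at most $2\kappa C_2\sqrt h\le Ch^{3/2}$. ∎
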